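\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tR}{\tilde{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cor}{\mathsf{cor}}
\newcommand{\negl}{\mathsf{neg}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Calibration vs.\ Decision-Accuracy:\\ A Short Proof of the Computational Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

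\begin{document}
\maketitle

\begin{abstract}
Amit, Reingold and Rothblum showed that, for every Lipschitz decision rule that is far from affine, it can be computationally infeasible to learn a calibrated predictor that induces the right rate of positive decisions. We give a short, self-contained proof of their theorem. It tests calibration against a single vector of signs, and bounds the one remaining term by a reduction that uses two fresh samples. It needs no analysis of large level sets, no random perturbation and no Chernoff bound, and it tolerates a larger calibration error. Their results on loss-minimizing rules and on classification-accuracy follow in a few more lines.
\end{abstract}

\section{Introduction}

A risk score is usually an intermediate product: a rule turns it into a decision, and people experience the decision. One may therefore ask two things of a learned score. It should be calibrated, and the rule should say ``yes'' about as often as it would if it were given the true risks.

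A triage example shows that these requests differ. A clinic refers every patient whose predicted risk exceeds $1/2$. A quarter of the patients have risk $0.9$ and the others have risk $0.1$. The constant prediction $0.3$ is calibrated, but under it nobody is referred. \citet{ARR}, henceforth ARR, proved that efficient learners cannot always avoid such a failure, even when trained on the true risks. The idea behind their theorem is simple, but its proof for approximate calibration is, by their account, the most involved in their paper. We show that the approximate case needs very little beyond the idea.

\paragraph{Setting.}
Nature assigns to each individual $x\in\X$ a distribution $R^*(x)$ over $k$ types. From examples $(x,R^*(x))$, a learner builds a predictor $\tR$. The predictor is \emph{$(\alpha,\lambda)$-calibrated} if, for every type and every bin of width $\lambda$, the individuals whose predicted probability for that type lies in that bin contribute a bias of at most $\alpha$. Its \emph{decision error} under a randomized rule $\rho$ is the difference between the acceptance rates of $\rho\circ\tR$ and $\rho\circ R^*$.

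\subsection{Our contributions}

\textbf{Decision-accuracy vs.\ calibration.}
We reprove the main theorem of ARR (their Theorem~3.2, formally Theorem~E.1) as Theorem~\ref{thm:main}. The proof rests on two short lemmas, both proved here. The only result we import is that one-way functions yield pseudorandom functions. It is needed only to make Nature efficiently computable.

\textbf{Loss minimization.}
The same proof applies directly to the discontinuous rules that minimize a loss (Corollary~\ref{cor:loss}). One of the two lemmas also gives ARR's second impossibility result (Theorem~\ref{thm:class}).

Table~\ref{tab:compare} compares the two proofs of the main theorem. Our parameter range contains theirs, and the conclusion is the same.

\begin{table}[ht]
\caption{Ruling out decision error $\eps/2$ for an $M$-Lipschitz rule that is $\eps$-far from affine.}
\label{tab:compare}
\centering
\begin{tabular}{lll}
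\toprule
 & ARR & This paper\\
\midrule
Bin width $\lambda$ & at most $\eps/(16M)$ & at most $\eps/(8M)$\\
Calibration error $\alpha$ & at most $\lambda^2\eps/(60kM)$ & at most $\lambda\eps/(8kM)$\\
Auxiliary lemmas and claims & seven & two\\
Bin boundaries & random perturbation of Nature & no special treatment\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\paragraph{The original proof.}
The theorems, the accuracy notions and the hard instances are due to ARR. So is the guiding idea, that a learned calibrated predictor must collapse to the population mean when Nature takes two values on a pseudorandom partition. To establish the collapse, they randomly perturb the density of the partition and argue that each type has a unique large level set. They then intersect these $k$ sets, transfer accuracy and non-affineness to the intersection, and finally return to the whole domain. Our contribution is to replace this analysis and to shorten the cryptographic reduction. We know of no other proof of the theorem.

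\paragraph{Calibration through weight functions.}
Expressing calibration by tests against functions of the prediction is the viewpoint of \citet{GKSZ}. It is standard that bounded weights, and in particular signs, capture the expected calibration error \citep{GHKRW,GH}. We use this viewpoint with one particular weight, which records on which side of the population mean a prediction falls.

\paragraph{Pseudorandomness and learning.}
That pseudorandom functions are hard to learn goes back to \citet{Valiant} and \citet{GGM}. The two devices in our reduction are also familiar. Pairs of independent samples are used to estimate squared calibration errors by \citet{WLZ}, and extra samples are used to remove the unknown sign of a distinguishing gap by \citet{BG}. Fixing one random object against countably many algorithms is routine in work on random oracles, such as \citet{IR}.

\section{Overview of results and techniques}

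\subsection{Decision-accuracy vs.\ calibration}

\begin{theorem}[ARR; informal, see Theorem~\ref{thm:main}]\label{thm:informal}
For every Lipschitz rule that is far from affine, there is a Nature on which efficient learners almost never output a predictor that is both calibrated and decision-accurate. If one-way functions exist, this Nature is efficiently computable.
\end{theorem}

\emph{Example.} In the clinic, suppose that high-risk patients cannot be recognized efficiently. Then every sizable bin of a learned predictor has true average risk about $0.3$. In a bin that lies above $0.3$, all predictions exceed this value, so their deviations from it cannot cancel. The bias of the bin is therefore its total \emph{absolute} deviation from $0.3$. The same holds below $0.3$. In the one remaining bin, every prediction is already within $\lambda$ of $0.3$.

\begin{proof}[Proof overview for Theorem~\ref{thm:informal}]
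Take labels $y,y'$ and a mixture $z=\gamma y+(1-\gamma)y'$ at which the rule violates affineness. Nature assigns $y$ to a hidden $\gamma$ fraction of the population and $y'$ to the rest. Let $\sigma_t(x)\in\{-1,0,1\}$ record whether the bin of $\tR_t(x)$ is below, equal to, or above the bin of $z_t$. For every individual,
\[
\|\tR-z\|_\infty\;\le\;\lambda+\ip{\sigma}{\tR-R^*}+\ip{\sigma}{R^*-z}.
\]
By calibration, the first inner product has mean at most $k\alpha/\lambda$. The second has negligible mean, because $\sigma$ was learned efficiently and the partition is hidden. Thus $\tR$ is close to $z$ on average, and a Lipschitz rule accepts at nearly the rate at which it accepts $z$. By the choice of $z$, that rate is wrong.
\end{proof}

\subsection{Classification-accuracy vs.\ loss minimization}

\begin{theorem}[ARR; informal, see Theorem~\ref{thm:class}]
For every non-trivial loss, there is a Nature on which an efficiently learned classifier with the optimal classifier's acceptance rate has larger loss than a constant classifier.
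\end{theorem}

\begin{proof}[Proof overview]
Following ARR, give a hidden three quarters of the population the type for which the action matters most. Give the rest a type that prefers the other action. A classifier with the right rate takes that other action on a quarter of the population. It cannot aim at the correct quarter, so it loses more than it gains.
\end{proof}

\subsection{Limitations and implications}

\paragraph{Limitations.}
We treat only the negative results of ARR, and do not revisit their learning algorithms or their positive result for affine rules. We do not claim that our bound on $\alpha$ is optimal.

\paragraph{Implications.}
The proof uses regularity of the rule only at the single point $z$. For this reason, threshold rules need no smoothing.

\appendix

\section{Appendix roadmap}
Appendix~\ref{sec:prelims} gives the definitions and states the lemma on hidden subpopulations, which is proved in Appendix~\ref{sec:deferred}. Appendix~\ref{sec:main} proves the main theorem and applies it to loss-minimizing rules. Appendix~\ref{sec:class} treats classification-accuracy.

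\section{Preliminaries}\label{sec:prelims}

Let $\kappa$ be the security parameter. A function of $\kappa$ is \emph{negligible}, written $\negl(\kappa)$, if it is $O(\kappa^{-c})$ for every $c$. The domain is $\X=\zo^n$, for any efficiently computable $n=n(\kappa)\le\kappa$ such that $1/|\X|$ is negligible. The last condition is implicit in ARR, since on a domain of polynomial size a learner can tabulate Nature. Individuals $x$ are always uniform in $\X$, and we often omit the argument $x$.

Let $\Y$ be the set of probability vectors on the types $[k]$, and let $e_t$ be the $t$-th unit vector. Nature $R^*$ and predictors $\tR$ are maps $\X\to\Y$. An \emph{efficient learner} is a probabilistic algorithm that runs in time polynomial in $\kappa$, receives independent labeled examples, and outputs a circuit. Circuit outputs are rational, and a malformed output is read as a fixed default value. The remaining parameters do not depend on $\kappa$, except in Remark~\ref{rem:growing}.

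\subsection{Calibration}

For $\lambda$ with $1/\lambda$ an integer, the \emph{bins} are $[0,\lambda),[\lambda,2\lambda),\dots,[1-\lambda,1]$.

\begin{definition}[Coordinate-Wise Calibration]\label{def:cal}
A predictor $\tR$ is \emph{$(\alpha,\lambda)$-calibrated} if, for every type $t$ and bin $I$,
\[
\Bigl|\E_x\bigl[(\tR_t-R^*_t)\,\one[\tR_t\in I]\bigr]\Bigr|\le\alpha .
\]
\end{definition}

This is ARR's coordinate-wise multi-calibration for the single group $\X$, with their probabilities written as expectations.

\subsection{Decision rules}

A \emph{decision rule} is a randomized map $\rho:\Y\to\zo$. We write $f(v)=\Pr[\rho(v)=1]$.

\begin{definition}[Lipschitz; Far from Affine]
The rule is \emph{$M$-Lipschitz} if $|f(u)-f(v)|\le M\|u-v\|_\infty$ for all $u,v\in\Y$. It is \emph{$\eps$-far from affine} if some $y,y'\in\Y$ and $\gamma\in[0,1]$ satisfy
\[
\gap(y,y',\gamma):=\bigl|f(\gamma y+(1-\gamma)y')-\gamma f(y)-(1-\gamma)f(y')\bigr|>\eps .
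\]
\end{definition}

\begin{definition}[Accuracy-on-Decision]
Let $\err(\tR)=|\E_x f(\tR)-\E_x f(R^*)|$. The predictor is \emph{$\eps$-accurate-on-decision} if $\err(\tR)\le\eps$.
\end{definition}

\subsection{Hidden subpopulations}

\begin{theorem}[\citealp{GGM,HILL}]\label{thm:prf}
If one-way functions exist, there are functions $F_s:\zo^\kappa\to\zo^\kappa$, indexed by keys $s\in\zo^\kappa$, with the following properties. The value $F_s(x)$ is computable in polynomial time from $(s,x)$. For every probabilistic polynomial-time oracle algorithm, the acceptance probabilities with oracle $F_s$, for uniform $s$, and with a uniformly random function differ by $\negl(\kappa)$.
\end{theorem}

Given $\gamma\in[0,1]$, an indicator $b:\X\to\zo$ and a possibly randomized test $w:\X\to[-1,1]$, define
\[
\cor(w)=\E\bigl[(b(x)-\gamma)\,w(x)\bigr],
\]
where the expectation is over $x$ and the coins of $w$. In particular, $\cor(1)=\E_x b-\gamma$.

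\begin{lemma}[Hidden Subpopulation]\label{lem:hidden}
For every dyadic rational $\gamma\in[0,1]$ there are indicators $b=b_\kappa:\X\to\zo$ with the following property. If an efficient learner receives examples $(x,b(x))$ and outputs a test $w$, then
\[
\E|\cor(w)|=\negl(\kappa),
\]
where the expectation is over the learner's examples and coins. If one-way functions exist, $b$ can be chosen to be computable in polynomial time from a $\kappa$-bit key.
\end{lemma}

ARR define indistinguishability for algorithms that see no training examples. We include the examples because the test will be built from a trained predictor.

\section{When calibration rules out accurate decisions}\label{sec:main}

\begin{theorem}[Calibration vs.\ Accuracy-on-Decision]\label{thm:main}
Let $\rho$ be $M$-Lipschitz and $\eps$-far from affine, where $\eps\in(0,1)$, and let
\[
\lambda\le\frac{\eps}{8M},\qquad 0\le\alpha\le\frac{\lambda\eps}{8kM}.
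\]
There is a Nature $R^*$ such that every efficient learner, given examples $(x,R^*(x))$, has only negligible probability of outputting a predictor that is both $(\alpha,\lambda)$-calibrated and $\eps/2$-accurate-on-decision. If one-way functions exist, $R^*$ can be chosen to be computable in polynomial time from a $\kappa$-bit key.
\end{theorem}

The statement covers both the information-theoretic and the cryptographic versions of ARR's theorem. We use their Nature. Given $y,y'\in\Y$, a weight $\gamma$ and an indicator $b$, let $R^*(x)=y$ if $b(x)=1$ and $R^*(x)=y'$ otherwise. Equivalently,
\begin{equation}\label{eq:nature}
R^*=z+(b-\gamma)(y-y'),\qquad\text{where } z=\gamma y+(1-\gamma)y'.
\end{equation}
For a predictor $\tR$, let $\sigma_t(x)$ be $-1$, $0$ or $1$ according to whether the bin of $\tR_t(x)$ is below, equal to, or above the bin of $z_t$. Define
\begin{equation}\label{eq:test}
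w(x)=\tfrac12\ip{\sigma(x)}{y-y'}.
\end{equation}
Since $\|y-y'\|_1\le2$, this test takes values in $[-1,1]$.

\begin{lemma}[Collapse to the Mean]\label{lem:collapse}
For every $b$ and every $(\alpha,\lambda)$-calibrated predictor $\tR$,
\[
\E_x\|\tR-z\|_\infty\le\lambda+\frac{k\alpha}{\lambda}+2\,\cor(w).
\]
\end{lemma}

\begin{proof}
If $\sigma_t=0$, then $|\tR_t-z_t|\le\lambda$. Otherwise, $|\tR_t-z_t|=\sigma_t(\tR_t-z_t)$. All the products $\sigma_t(\tR_t-z_t)$ are non-negative, so for every $x$,
\[
\|\tR-z\|_\infty\le\lambda+\ip{\sigma}{\tR-z}=\lambda+\ip{\sigma}{\tR-R^*}+\ip{\sigma}{R^*-z}.
\]
Take expectations. Since $\sigma_t$ is constant on each event $\{\tR_t\in I\}$, the mean of $\ip{\sigma}{\tR-R^*}$ is a signed sum of at most $k/\lambda$ of the expectations in Definition~\ref{def:cal}. It is therefore at most $k\alpha/\lambda$. By \eqref{eq:nature} and \eqref{eq:test}, the last term equals $2(b-\gamma)w$, whose mean is $2\,\cor(w)$.
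\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $y,y',\gamma$ with $\gap(y,y',\gamma)>\eps$. As $f$ is continuous, we may take all their entries to be dyadic rationals. Take $b$ from Lemma~\ref{lem:hidden} and define $R^*$ by \eqref{eq:nature}. From here on we use only that
\begin{equation}\label{eq:used}
\gap(y,y',\gamma)\ge\eps
\qquad\text{and}\qquad
|f(v)-f(z)|\le M\|v-z\|_\infty\quad\text{for all }v\in\Y.
\end{equation}
Nature's acceptance rate is
\[
\E_x f(R^*)=\gamma f(y)+(1-\gamma)f(y')+\bigl(f(y)-f(y')\bigr)\cor(1).
\]
Here $|f(y)-f(y')|\le M\|y-y'\|_\infty\le M$, by \eqref{eq:used} and because $z$ lies on the segment from $y$ to $y'$. The predictor's acceptance rate $\E_x f(\tR)$ is within $M\E_x\|\tR-z\|_\infty$ of $f(z)$. By Lemma~\ref{lem:collapse} and the triangle inequality, every $(\alpha,\lambda)$-calibrated $\tR$ thus satisfies
\begin{equation}\label{eq:tradeoff}
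\err(\tR)\;\ge\;\gap(y,y',\gamma)-M\Bigl(\lambda+\frac{k\alpha}{\lambda}+\Delta\Bigr),
\qquad\text{where }\Delta=2|\cor(w)|+|\cor(1)|.
\end{equation}
Our hypotheses give $M(\lambda+k\alpha/\lambda)\le\eps/4$. Hence a calibrated predictor with $\err(\tR)\le\eps/2$ must have $\Delta\ge\eps/(4M)$.

Now let $\tR$ be the output of an efficient learner. Then $w$ is also the output of an efficient learner: convert each example $(x,b(x))$ to $(x,R^*(x))$, learn $\tR$, and output a circuit for \eqref{eq:test}. Lemma~\ref{lem:hidden}, applied to $w$ and to the constant test $1$, gives $\E\Delta=\negl(\kappa)$. By Markov's inequality, the learner succeeds with probability at most $(4M/\eps)\E\Delta=\negl(\kappa)$.
\end{proof}

\begin{remark}[Growing parameters]\label{rem:growing}
The rule and all the parameters may depend on $\kappa$, provided that $k$, $M/\eps$ and $\log(1/\lambda)$ are polynomially bounded. In particular, $M/\eps$ may be as large as ARR's condition $\kappa=\Omega((M/\eps)^2)$ allows. Moving $y$, $y'$ (in $\ell_\infty$) and $\gamma$ by at most $\eta$ each changes the gap by at most $4M\eta$. With $\eta=\eps/(32M)$, we obtain a triple with $O(\log\kappa)$ bits per entry and gap at least $7\eps/8$. By \eqref{eq:tradeoff}, success then forces $\Delta\ge\eps/(8M)$, and the proof ends as before. In this regime all algorithms, including those in the proof of Lemma~\ref{lem:hidden}, receive the parameters and the triple as additional input. If this input is not computable in polynomial time from $1^\kappa$, the one-way function should be secure against polynomial-size circuits.
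\end{remark}

\begin{remark}[Why we average]
A calibrated predictor need not have a unique large level set. Let $k=2$ and $0<\alpha<\lambda$ be fixed, with $\alpha$ rational, and suppose that $z_1$ is within $\alpha$ of an interior bin boundary $u$. Let $\tR_1(x)$ be $u$ or $u-\alpha/2$ according to the first bit of $x$. Every bias is at most $3\alpha/4+\negl(\kappa)$, yet two level sets have mass $1/2$. The uniqueness assertion in ARR's Lemma~E.2 thus needs an adjustment near bin boundaries. Lemma~\ref{lem:collapse} is insensitive to the position of $z$ within its bins.
\end{remark}

\subsection{Loss-minimizing rules need no smoothing}\label{sec:loss}

For a loss $\ell:[k]\times\zo\to[0,1]$, put $d_t=\ell(t,1)-\ell(t,0)$. The \emph{loss-minimizing rule} is $\rho_\ell(v)=\one[\ip{d}{v}<0]$. For $\tau>0$, the loss is \emph{$\tau$-non-trivial} if $\|d\|_\infty\ge\tau$ and $\rho_\ell$ takes both values on unit vectors.

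For such a loss, choose $t$ with $|d_t|=\|d\|_\infty$ and $t'$ with $\rho_\ell(e_{t'})\ne\rho_\ell(e_t)$. Let $R^*_\ell$ be the Nature \eqref{eq:nature} with $y=e_t$, $y'=e_{t'}$, $\gamma=3/4$ and $b$ from Lemma~\ref{lem:hidden}. Then
\begin{equation}\label{eq:margin}
\operatorname{sign}(d_t)\,\ip{d}{z}\ge\tfrac34|d_t|-\tfrac14|d_{t'}|\ge\tfrac12\|d\|_\infty .
\end{equation}

\begin{corollary}[cf.\ ARR, Claim E.9]\label{cor:loss}
Let $\ell$ be $\tau$-non-trivial, $\lambda\le1/(64k)$ and $\alpha\le\lambda/(64k^2)$. On $R^*_\ell$, every efficient learner has only negligible probability of outputting a predictor that is $(\alpha,\lambda)$-calibrated and $1/8$-accurate-on-decision for $\rho_\ell$.
\end{corollary}

\begin{proof}
By \eqref{eq:margin}, $\rho_\ell(z)=\rho_\ell(y)\ne\rho_\ell(y')$, so the gap is $1/4$. Also $|\ip{d}{v-z}|\le k\|d\|_\infty\|v-z\|_\infty$, so $\rho_\ell(v)=\rho_\ell(z)$ whenever $\|v-z\|_\infty<1/(2k)$. Thus \eqref{eq:used} holds with $\eps=1/4$ and $M=2k$, and the proof of Theorem~\ref{thm:main} applies.
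\end{proof}

\section{When accurate classification rules out low loss}\label{sec:class}

An \emph{action function} is a randomized map $h:\X\to\zo$. Its loss $L(h)$ is the expectation of $\ell(j,h(x))$ over $x$, a type $j\sim R^*(x)$ and the coins of $h$. It is \emph{$\eps$-accurate-on-classification} if $|\E h-\E_x\rho_\ell(R^*)|\le\eps$.

\begin{theorem}[cf.\ ARR, Theorem F.1]\label{thm:class}
Let $\ell$ be $\tau$-non-trivial, let Nature be $R^*_\ell$, and let $c$ be the constant action $\rho_\ell(e_t)$. For every efficient learner, the output $h$ satisfies the following except with negligible probability. If $h$ is $\eps$-accurate-on-classification, then
\[
L(h)\ge L(c)+\frac{\tau}{8}-\frac{\tau\eps}{2}-\negl(\kappa).
\]
\end{theorem}

\begin{proof}
Let $w=\one[h\ne c]$ and $\Delta=2|\cor(w)|+|\cor(1)|$. The optimal action differs from $c$ exactly when $b=0$, so accuracy gives $\E w\ge1/4-\eps-|\cor(1)|$. Departing from $c$ at $x$ costs $\operatorname{sign}(d_t)\ip{d}{R^*(x)}$. By \eqref{eq:nature} and \eqref{eq:margin},
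\[
L(h)-L(c)=\operatorname{sign}(d_t)\bigl(\ip{d}{z}\E w+(d_t-d_{t'})\,\cor(w)\bigr)\ge\frac{\tau}{2}\Bigl(\frac14-\eps\Bigr)-\Delta .
\]
By Lemma~\ref{lem:hidden}, the mean $\nu$ of $\Delta$ is negligible. By Markov's inequality, $\Delta\le\sqrt\nu$ except with probability at most $\sqrt\nu$.
\end{proof}

\section{Deferred proof}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
For a function $H:\zo^\kappa\to\zo^\kappa$, put $b(x)=\one[H(x)<\gamma]$, padding $x$ with zeros and reading $H(x)$ as a binary fraction in $[0,1)$. We first let $H$ be random and fix it at the end. Assume that $\kappa$ is at least the number of binary digits of $\gamma$.

Consider an efficient learner that uses $q$ examples. Run it to obtain $w$, draw two fresh points $x,x'$, and compute
\[
Z=(b(x)-\gamma)\,w(x)\cdot(b(x')-\gamma)\,w(x')\in[-1,1],
\]
with independent coins for the two evaluations of $w$. Given $H$ and $w$, the two factors are independent and each has mean $\cor(w)$. Hence $\E Z=\E[\cor(w)^2]$.

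Suppose that $H$ is uniformly random. Except with probability at most $(q+1)/|\X|$, the point $x$ differs from $x'$ and from all the training points. In that case $b(x)-\gamma$ has mean zero and is independent of the rest of the product. So $\E Z\le(q+1)/|\X|=\negl(\kappa)$.

Suppose instead that $H=F_s$ for a uniform key $s$. An algorithm with oracle access to $H$ can compute $Z$ in polynomial time and accept with probability $(1+Z)/2$, up to an error of $2^{-\kappa}$. By Theorem~\ref{thm:prf}, $\E Z$ is again negligible. In both cases,
\[
\E|\cor(w)|\le\sqrt{\E Z}=\negl(\kappa).
\]

Finally, draw $H_\kappa$ for every $\kappa$, in either of the two ways. For a learner $A$, let $p_A(\kappa)$ be the expectation of $|\cor(w)|$ given $H_\kappa$. For each positive integer $j$, the sum $\sum_\kappa\kappa^j p_A(\kappa)$ has finite expectation, so it is almost surely finite. There are only countably many pairs $(A,j)$. Hence almost every sequence $(H_\kappa)$ makes $p_A$ negligible for all $A$ at once, and we fix one such sequence.
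\end{proof}

\end{document}
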